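# Admissibility and Monotonicity of Risk in Estimation of Restricted Parameters

Claude

*Autonomous unpublished manuscript*

This paper asks whether a sharper correct restriction on a parameter can be guaranteed not to increase the risk when an admissible estimator is used under each restriction. For a lower-bounded normal mean with known variance and squared error loss, the answer is yes. We prove that there is an admissible minimax estimator whose risk decreases strictly as the bound is raised. Among estimators that move with the bound under translation, every admissible minimax one with this property is generalized Bayes against a discrete prior. For two-sided bounds, the answer is no, apart from trivial rules. Consider a finite-dimensional family with positive, regular densities and a smooth, strictly convex loss that is additive over the estimated coordinates. If admissible estimators are assigned to all compact rectangular restrictions so that tightening never increases the risk, then each of them is a constant.

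*Key words and phrases*: Admissibility, decision theory, discrete prior, generalized Bayes estimator, location-scale family, minimaxity, restricted parameter, risk reversal.

## 1. Introduction

The decision theory of restricted parameters rests on the idea that a correct restriction can be turned into a smaller risk. Katz (1961) studied the generalized Bayes estimator of a lower-bounded normal mean against the uniform prior, which is admissible and minimax, and Farrell (1964) treated location families. Improvement on the best equivariant estimator by such estimators was established for intervals and half-lines by Gatsonis, MacGibbon and Strawderman (1987) and Marchand and Strawderman (2005), for convex sets of normal means by Hartigan (2004), and for scale families and a normal mean with unknown variance by Kubokawa (2004).

These results compare a restriction with no restriction. Proposition 2.1 of Kubokawa (2004) shows that something goes wrong when two restrictions are compared. For a location parameter $\mu\ge a$, the generalized Bayes estimator against the uniform prior has the unrestricted minimax risk at $\mu=a$, as well as in the limit $\mu\to\infty$. In the normal case its risk first falls and then rises (Example 2.1 there). A statistician who knows the sharpest correct lower bound thus gains nothing, while one who knows any weaker bound gains something. We ask whether this is a defect of the uniform prior or a consequence of admissibility itself.

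A *rule* assigns an estimator $\delta_B$ to each member $B$ of a collection of restricted parameter spaces. We call the rule *admissible* if each $\delta_B$ is admissible on $B$, and *monotone* if

$$R(\theta,\delta_{B'})\le R(\theta,\delta_B)\quad\text{whenever }\theta\in B'\subset B.\tag{1.1}$$

Either property alone is easy to obtain. Truncating a fixed estimator to an interval gives a monotone rule, but truncated estimators are typically inadmissible (Sacks (1963), Charras and van Eeden (1991)). The closest work that we know is Al-Ghattas (2026). He shows that least squares can violate (1.1) for nested convex sets in the plane, calls this *risk reversal*, and proposes the design of principled procedures that avoid it as an open direction. We study whether admissible procedures can avoid it in two settings.

**[1] One-sided restriction.** Let $X\sim\mathcal N(\mu,1)$ with $\mu\ge a$, and let the loss be squared error. An estimator $\delta$ for the bound $0$ defines the rule

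$$\widehat\mu_a=a+\delta(X-a),\qquad -\infty<a<\infty.\tag{1.2}$$

This rule is monotone exactly when the risk of $\delta$ is nondecreasing on $[0,\infty)$.

**[2] Two-sided restriction.** The parameter of a regular family, for example a location, scale or location-scale family, is restricted to a product of compact intervals.

In Section 2, we prove that in [1] there is an admissible minimax estimator with strictly increasing risk. We also show that any such estimator has a prior supported on a sequence $0=\theta_0<\theta_1<\cdots\to\infty$, and that its risk is stationary at every $\theta_i$. No prior with a density can therefore remove the reversal. Both results come from the identity $\int R'\,d\pi=0$ for the risk $R$ of the generalized Bayes estimator against $\pi$. For the uniform prior, this identity is Kubokawa's equality of the risks at the two ends.

In Section 3, we prove that in [2], under conditions (A1) and (A2) on the densities and the loss, an admissible monotone rule must ignore the data. For a single parameter, the only such rules report the point of the interval nearest to a fixed value. These have the form of the target rules of social choice theory (see Thomson (1993)), where there are no observations. We further show that admissible monotone rules exist along any nested sequence of such restrictions. The obstruction is therefore the need to treat non-nested restrictions consistently.

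The existence proof in Section 2 is not constructive and is confined to the normal model with known variance. The theorem of Section 3 concerns rules defined on all rectangular restrictions, small ones included. It does not cover a nuisance parameter that is always left unrestricted.

## 2. One-Sided Restriction of a Normal Mean

### 2.1. An admissible minimax estimator with increasing risk

Let $X\sim\mathcal N(\theta,1)$ with $\theta\ge0$, and let $\varphi$ be the standard normal density. The minimax risk is $1$ (Katz (1961); Kubokawa (2004), Theorem 2.1). For a nonzero measure $\pi$ on $[0,\infty)$ with finite marginal density $m(x)=\int\varphi(x-\theta)\,d\pi(\theta)$, the generalized Bayes estimator is

$$\delta_\pi(x)=x+g(x),\qquad g=m'/m.$$

It is nonnegative and nondecreasing. We write $R(\theta)=E_\theta[(\delta_\pi(X)-\theta)^2]$ for all real $\theta$, and

$$J_1=\int mg^2\,dx,\qquad J_2=\int m(g')^2\,dx.$$

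**Theorem 2.1.** *There is a measure $\pi$ on $[0,\infty)$ such that $\delta_\pi$ is admissible on $[0,\infty)$, and its risk is strictly increasing and less than $1$ there. The corresponding estimators (1.2) are thus admissible and minimax, and*

$$R(\mu,\widehat\mu_{a'})<R(\mu,\widehat\mu_a)<R(\mu,X)\quad\text{whenever }a<a'\le\mu.$$

We shall obtain $\pi$ as a limit of priors of the form

$$d\pi(\theta)=d\nu(\theta)+c\,I(\theta>k)\,d\theta,\tag{2.1}$$

where $k\ge1$, $\nu$ is a finite measure on $[0,k]$, $c\ge0$, and $\pi\neq0$. For such a prior, the posterior is stochastically smaller than $\mathcal N(x,1)$ truncated to $(k,\infty)$. Hence

$$0\le\delta_\pi(x)\le\max(x,k)+1.\tag{2.2}$$

**Lemma 2.1.** *For a prior of the form (2.1), $J_1$ and $J_2$ are finite, and*

$$\int(1-R)\,d\pi=J_1,\qquad\int R'\,d\pi=0,\qquad\int R''\,d\pi=2J_2,\qquad\int\theta R'\,d\pi=2J_1-2J_2.\tag{2.3}$$

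*If $c>0$, then $R-1$, $R'$ and $R''$ decrease faster than any power of $\theta$ as $\theta\to\infty$.*

**Proof.** The derivatives of $\delta_\pi$ are posterior cumulants, so $g$ and its derivatives grow at most polynomially. As $x\to-\infty$, $m$ has Gaussian decay. As $x\to\infty$, $m$ has Gaussian decay if $c=0$. If $c>0$, then $m\to c$, and $g$ and its derivatives have Gaussian decay. These facts justify the interchanges of integration below and make all boundary terms vanish.

By Stein's identity, $R(\theta)=1+E_\theta[U(X)]$ with $U=2g'+g^2$. Hence $R^{(j)}(\theta)=E_\theta[U^{(j)}(X)]$ for $j\ge1$, and the last assertion follows. Since $m'=mg$, we have

$$\int mg'\,dx=-J_1,\qquad mU'=2(mg')'.$$

The first relation gives $\int mU\,dx=-J_1$, and the second gives $\int mU'\,dx=0$. Integrating by parts,

$$\int R''\,d\pi=\int mU''\,dx=-\int g\,mU'\,dx=-2\int g\,(mg')'\,dx=2J_2,$$

$$\int\theta R'\,d\pi=\int\delta_\pi\,mU'\,dx=-2\int(1+g')\,mg'\,dx=2J_1-2J_2.\qquad∎$$

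The first identity in (2.3) is due to Brown (1971). We use the second as Walras' law is used in proofs of market equilibrium (Debreu (1956)), with the prior in the role of prices and $-R'$ in the role of excess demand.

The tool is the inequality of Fan (1972). Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $F:Z\times Z\to\mathbb R$ is continuous in its first argument, affine in its second, and zero on the diagonal. Then there is $\rho\in Z$ with $F(\rho,\tau)\le0$ for all $\tau\in Z$.

**Lemma 2.2.** *There is an absolute constant $C$ such that, for every $k\ge1$, some prior of the form (2.1) has $\pi(\{0\})=1$ and satisfies the following conditions:*

(a) *$R$ is nondecreasing and at most $1$ on $[0,k]$,*

(b) *$0\le\delta_\pi(x)\le\max(x,0)+2$ for all $x$,*

(c) *$J_1\le2J_2\le C$.*

**Proof.** Let $T$ be $[0,k]$ together with an isolated point $*$. Let $Z$ be the set of probability measures on $T$, with the weak topology. Each $\rho\in Z$ defines a prior (2.1), where $\nu$ is the restriction of $\rho$ to $[0,k]$ and $c=\rho(\{*\})$. With $R$ the risk of its generalized Bayes estimator, put

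$$z_\rho(\theta)=R'(\theta)\quad(0\le\theta\le k),\qquad z_\rho(*)=1-R(k).$$

If $c>0$, then $\int_k^\infty R'\,d\theta=1-R(k)$. In all cases, therefore, the second identity in (2.3) says that $\int z_\rho\,d\rho=0$.

For each $x$, $\delta_\pi(x)$ is a ratio of two integrals of continuous functions with respect to $\rho$, so it is continuous in $\rho$. We have

$$R'(\theta)=\int\{(x-\theta)(\delta_\pi(x)-\theta)^2-2(\delta_\pi(x)-\theta)\}\varphi(x-\theta)\,dx.$$

By (2.2) and dominated convergence, $F(\rho,\tau)=-\int z_\rho\,d\tau$ is continuous in $\rho$. Fan's inequality now gives $\rho$ with $z_\rho\ge0$ on $T$. Since $\int z_\rho\,d\rho=0$, the corresponding prior satisfies

$$R'\ge0\ \text{on }[0,k],\qquad R(k)\le1,\qquad R'=0\ \text{on }\operatorname{supp}\nu,\qquad c\{1-R(k)\}=0.\tag{2.4}$$

This proves (a).

Because $\delta_\pi$ is nondecreasing and $P_x(X\ge x)=1/2$,

$$R(x)\le1\quad\text{implies}\quad\delta_\pi(x)\le x+\sqrt2.\tag{2.5}$$

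We obtain (b) from (2.5) on $[0,k]$, from monotonicity for $x<0$, and from (2.2) for $x>k$. By (b),

$$R''(0)=\int\{(x^2-1)\delta_\pi(x)^2-4x\delta_\pi(x)+2\}\varphi(x)\,dx\le C$$

for an absolute constant $C$.

By (2.4), each point of $\operatorname{supp}\nu$ minimizes $R'$ on $[0,k]$. Thus $R''=0$ at such points in $(0,k)$, and $R''(k)\le0$ if $k\in\operatorname{supp}\nu$. The third identity in (2.3) yields

$$2J_2=\int R''\,d\nu-cR'(k)\le\nu(\{0\})R''(0)\le C\,\pi(\{0\}).$$

Next, the fourth identity, (2.4), an integration by parts and the first identity give

$$2J_1-2J_2=c\int_k^\infty\theta R'\,d\theta=c\int_k^\infty(1-R)\,d\theta=J_1-\int(1-R)\,d\nu\le J_1.$$

Hence $J_1\le2J_2\le C\pi(\{0\})$. Since $m$ is not constant, $J_1>0$, so $\pi(\{0\})>0$. Dividing $\pi$ by $\pi(\{0\})$ leaves the estimator unchanged and gives (c). ∎

Condition (c) bounds the Fisher information of the marginal density uniformly in $k$. This is what will make the limit admissible, and not merely generalized Bayes.

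**Proof of Theorem 2.1.** Let $\pi_k$, $k=1,2,\dots$, be the priors in Lemma 2.2, with marginal densities $m_k$. For $x\le0$ we have $m_k'(x)/m_k(x)=\delta_{\pi_k}(x)-x\ge|x|$. By (c), $\int_{-2}^{-1}m_k\,dx\le C$, so $m_k(x_k)\le C$ for some $x_k\in[-2,-1]$. Also $\int\{(\sqrt{m_k})'\}^2dx\le C/4$. The Schwarz inequality gives

$$m_k(x)\le C'(1+|x|)$$

with $C'$ independent of $k$. It follows that $\pi_k([j,j+1])\le m_k(j)/\varphi(1)\le C'(1+j)/\varphi(1)$ for $j\ge0$.

Along a subsequence, $\pi_k$ therefore converges vaguely on $[0,\infty)$ to a measure $\pi$ with $\pi(\{0\})\ge1$. The uniform bound on the masses implies that $m_k$ and its derivatives converge pointwise to those of the marginal density $m$ of $\pi$. Thus $\delta_{\pi_k}\to\delta_\pi$ pointwise, and by (b) the risks converge. The risk $R$ of $\delta_\pi$ is hence nondecreasing and at most $1$ on $[0,\infty)$. By Fatou's lemma, $J_1$ and $J_2$ are finite for $\pi$.

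Since $\delta_\pi$ satisfies (b), $R$ is real analytic on the whole line. It is not constant, because $R(\theta)\ge\theta^2$ for $\theta<0$. Therefore $R$ is strictly increasing on $[0,\infty)$, and $R<1$ there.

We prove admissibility by the method of Blyth (1951). For $y<x$,

$$\sqrt{m(x)}\le\sqrt{m(y)}+\frac12(x-y)^{1/2}\Big(\int_y^\infty mg^2\,du\Big)^{1/2}.$$

Since $J_1<\infty$, this shows that $m(x)=o(x)$ as $x\to\infty$. Hence $\pi([j,j+1])=o(j)$, and

$$t^2\int e^{-t\theta}\,d\pi(\theta)\to0\quad\text{as }t\downarrow0.\tag{2.6}$$

Let $M(x)=m(x)/\varphi(x)=\int e^{\theta x-\theta^2/2}d\pi(\theta)$, which is nondecreasing. For $0<t\le1$, the finite prior $e^{-t\theta}d\pi(\theta)$ has marginal density $w_t(x)=\varphi(x)M(x-t)$ and Bayes estimator $\delta_\pi(x-t)$. The Bayes risk of $\delta_\pi$ exceeds the minimum by

$$\Delta_t=\int\{\delta_\pi(x)-\delta_\pi(x-t)\}^2w_t(x)\,dx.$$

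On $x<0$, the integrand is at most $4M(0)\varphi(x)$ and tends to zero. For $x\ge0$ and $0\le s\le t$, we have

$$w_t(x)\le\varphi(x)M(x-s)=e^{-sx+s^2/2}m(x-s)\le2m(x-s),$$

$$\{\delta_\pi(x)-\delta_\pi(x-t)\}^2\le2t^2+2t\int_0^tg'(x-s)^2\,ds.$$

The integral over $x\ge0$ is thus at most $2t^2\int e^{-t\theta}d\pi+4t^2J_2$. By (2.6), $\Delta_t\to0$.

Suppose that an estimator $\gamma$ has risk at most $R$ on $[0,\infty)$. Its excess Bayes risk is then at most $\Delta_t$. Since $w_t\ge\varphi$,

$$\int\{\gamma(x)-\delta_\pi(x-t)\}^2\varphi(x)\,dx\le\Delta_t.$$

Letting $t\downarrow0$ gives $\gamma=\delta_\pi$ almost everywhere, which proves admissibility. Finally, $R(\mu,\widehat\mu_a)=R(\mu-a)$, which gives the stated inequalities. ∎

### 2.2. Discreteness of the prior

The next theorem describes every estimator with the properties in Theorem 2.1.

**Theorem 2.2.** *Let $\delta$ be admissible and minimax on $[0,\infty)$, and suppose that its risk $R$ is nondecreasing there. Then $\delta=\delta_\pi$ almost everywhere, where the support of $\pi$ is an infinite sequence $0=\theta_0<\theta_1<\cdots\to\infty$. Moreover, $R$ is strictly increasing on $[0,\infty)$, $R'(\theta_i)=0$ for $i\ge0$, and $R''(\theta_i)=0$ for $i\ge1$.*

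**Proof.** We first derive the form of Stein's (1955) necessary condition that we need. Fix $\varepsilon>0$. For $\theta>0$ and $\eta>0$, consider the set of $\gamma\in L^2(\varphi)$ with

$$R(0,\gamma)\le R(0)-\varepsilon,\qquad R(\theta,\gamma)\le R(\theta)+\eta.$$

These sets are convex, bounded and closed, hence weakly compact. Their intersection is empty by admissibility. So there are $\eta>0$ and finitely many points $t_1,\dots,t_l>0$ for which the inequalities have no common solution.

Put $t_0=0$. The convex set

$$\{y\in\mathbb R^{l+1}:\ y_i\ge R(t_i,\gamma)-R(t_i),\ 0\le i\le l,\ \text{for some }\gamma\}$$

does not contain $(-\varepsilon,\eta,\dots,\eta)$. Separation gives weights $v_i\ge0$, not all zero, with $\sum_{i=0}^l v_iy_i\ge-v_0\varepsilon+\eta\sum_{i=1}^lv_i$ on this set. The set contains $0$, so $v_0>0$. Taking $\varepsilon=1/n$ and normalizing, we obtain finitely supported priors $\pi_n$ with $\pi_n(\{0\})=1$ and

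$$\int\{R(\theta)-R(\theta,\gamma)\}\,d\pi_n(\theta)\le1/n\quad\text{for every estimator }\gamma.\tag{2.7}$$

The choice $\gamma=\delta_{\pi_n}$ gives $\int(\delta-\delta_{\pi_n})^2\varphi\,dx\le1/n$. Let $M_n(x)=\int e^{\theta x-\theta^2/2}d\pi_n(\theta)$. Then $M_n(0)\ge1$, and for every real $x$,

$$\frac{M_n(x)}{M_n(0)}=\exp\int_0^x\delta_{\pi_n}(u)\,du\ \to\ \exp\int_0^x\delta(u)\,du.$$

By the continuity theorem for moment generating functions, $\pi_n/M_n(0)$ converges vaguely on $[0,\infty)$ to a nonzero measure $\pi$, and $\delta=\delta_\pi$ almost everywhere. By (2.5), $0\le\delta_\pi(x)\le\max(x,0)+2$. As in the proof of Theorem 2.1, $R$ is analytic on the line and strictly increasing on $[0,\infty)$.

For $s>0$, apply (2.7) to $\gamma(x)=s+\delta(x-s)$, whose risk is $R(\theta-s)$. The function $R(\theta)-R(\theta-s)$ is continuous, and it is positive for $\theta\ge s$. Dividing by $M_n(0)$ and passing to the limit, we obtain

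$$\int\{R(\theta)-R(\theta-s)\}\,d\pi(\theta)\le0.\tag{2.8}$$

This forces $\pi([0,s))>0$ for every $s>0$, so $0\in\operatorname{supp}\pi$.

Now divide (2.8) by $s$ and let $s\downarrow0$. For $s\le1$, the difference quotients are uniformly bounded on $[0,1]$ and nonnegative beyond it. Fatou's lemma gives $\int R'\,d\pi\le0$. Since $R'\ge0$ on $[0,\infty)$, it vanishes on $\operatorname{supp}\pi$. The positive support points are then interior minima of $R'$, so $R''=0$ at them.

As $R'$ is analytic and not identically zero, the support has no finite accumulation point. It is unbounded, since otherwise $\delta_\pi$ would be bounded and $R$ unbounded. ∎

The last step is the analyticity argument familiar for least favorable priors on bounded intervals (Ghosh (1964)), applied here to $R'$ in place of $R$. The risk in Theorem 2.1 thus rises through infinitely many stationary points, in contrast with the single valley of Katz's estimator.

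## 3. Two-Sided Restrictions in Regular Families

### 3.1. Admissible monotone rules

Let $\Theta=\Theta_1\times\cdots\times\Theta_p$ be a product of open intervals. Let $X$ have a positive, jointly measurable density $f_\theta(x)$ with respect to a $\sigma$-finite measure. We estimate $(\theta_1,\dots,\theta_r)$, where $1\le r\le p$, and any remaining coordinates are nuisance parameters. Estimators take values in $\Theta_1\times\cdots\times\Theta_r$ and are identified when they agree almost everywhere. We assume the following conditions:

(A1) Every point of $\Theta$ has a neighborhood $V$ and a function $q>0$ such that $f_\theta\ge q$ for $\theta\in V$, and $\theta\mapsto f_\theta/q$ is continuously differentiable from $V$ into $L^2(q)$.

(A2) The loss is $L(\theta,d)=\sum_{j=1}^rL_j(\theta,d_j)$. Each $L_j$ is nonnegative and twice continuously differentiable, with $L_j(\theta,\theta_j)=0$ and $\partial^2L_j/\partial d_j^2>0$.

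Condition (A1) holds, with $q=\inf_Vf_\theta$ and $V$ small, for smoothly parametrized exponential families whose natural parameter is an interior point. These include normal location-scale and gamma scale families. It also holds for samples from logistic and Student location-scale families. Condition (A2) covers the losses $(d-\mu)^2$, $(d-\mu)^2/\sigma^2$ and $d/\sigma-\log(d/\sigma)-1$ used by Kubokawa (2004).

A *box* is a product $B=I_1\times\cdots\times I_p$ of compact intervals $I_j\subset\Theta_j$, some of which may be points. It is *solid* if no $I_j$ is a point. We write $A_B=I_1\times\cdots\times I_r$.

**Theorem 3.1.** *Assume (A1) and (A2). If a rule defined on all solid boxes is admissible and monotone, then every $\delta_B$ is a constant.*

*When $p=1$, a rule on all nondegenerate compact intervals is admissible and monotone if and only if there is $c\in[-\infty,\infty]$ such that*

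$$\delta_{[a,b]}=\min\{\max(c,a),\,b\}\quad\text{for every }[a,b].\tag{3.1}$$

We begin with standard facts. In this section, priors are probability measures, $m_\pi=\int f_\theta\,d\pi(\theta)$, and $\delta_\pi$ denotes the Bayes estimator under $L$.

**Lemma 3.1.** *Let $Q$ be a box.*

(a) *Each prior $\pi$ on $Q$ has a unique Bayes estimator $\delta_\pi$, with values in $A_Q$. There is $\kappa>0$, depending only on $Q$ and $L$, such that for all estimators $\gamma$ with values in $A_Q$,*

$$\int\{R(\theta,\gamma)-R(\theta,\delta_\pi)\}\,d\pi(\theta)\ge\kappa\int|\gamma-\delta_\pi|^2m_\pi.\tag{3.2}$$

(b) *Every estimator is matched or improved on $Q$ by some $\delta_\pi$. The estimators admissible on $Q$ are exactly the $\delta_\pi$.*

(c) *For each $\theta$, $R(\theta,\delta_\pi)$ is continuous in $\pi$ under weak convergence on $Q$.*

**Proof.** The posterior expected loss is strictly convex in each $d_j$ and is minimized in $A_Q$. Its second derivatives on $A_Q$ are at least a fixed positive number $2\kappa$. This gives (a).

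Truncation to $A_Q$ does not increase the loss on $Q$, and (A1) makes $\theta\mapsto f_\theta$ continuous in $L^1$. The complete class theorem of Wald (1950) states that, for compact parameter and action spaces, a continuous loss and $L^1$-continuous densities, every procedure is matched or improved by a Bayes procedure. With the uniqueness in (a), this gives (b).

The risk functions of estimators with values in $A_Q$ are uniformly bounded and equicontinuous on $Q$. If $\pi_n\to\pi$, their integrals therefore converge uniformly over these estimators. So the left side of (3.2) tends to zero for $\gamma=\delta_{\pi_n}$. Since all the densities are positive, $\delta_{\pi_n}\to\delta_\pi$ in $P_\theta$-probability for every $\theta$, and (c) follows. ∎

### 3.2. Proof of the characterization

Fix an admissible monotone rule on the solid boxes. We first extend it to all boxes.

For any box $B$, let $B_n$ be obtained by moving every endpoint outward by $1/n$, for $n$ large. Take a weak limit point $\pi$ of priors for the estimators $\delta_{B_n}$. It is concentrated on $B$. By (1.1) and Lemma 3.1(c), $R(\theta,\delta_{B_n})$ decreases to $R(\theta,\delta_\pi)$ for $\theta\in B$. Assigning $\delta_\pi$ to $B$ thus defines an admissible monotone rule on all boxes. If $B$ is solid, the original $\delta_B$ is at least as good as $\delta_\pi$ on $B$, so the two coincide.

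We use three properties of the extended rule.

(P1) An estimator at least as good as $\delta_B$ on $B$ equals $\delta_B$.

(P2) If $B'\subset B$ and $\delta_B$ is Bayes against a prior concentrated on $B'$, then $\delta_{B'}=\delta_B$.

(P3) If $B'\subset B$ and $\delta_B$ is a constant $c\in A_{B'}$, then $\delta_{B'}=c$.

Properties (P1) and (P2) follow from (1.1) and the uniqueness of Bayes estimators. For (P3), note that $\delta_{B'}$ has zero risk at a point of $B'$ whose first $r$ coordinates are $c$.

For $c\in\Theta_1\times\cdots\times\Theta_r$ and $\theta\in\Theta$, let $\langle c,\theta\rangle$ be the box whose $j$-th side has endpoints $c_j$ and $\theta_j$ for $j\le r$, and is $\{\theta_j\}$ for $j>r$. The next lemma shows that a constant estimator persists when the box is enlarged away from it.

**Lemma 3.2.** *Suppose that $\delta_{\langle c,\theta^*\rangle}=c$. Let $\theta$ have the same nuisance coordinates as $\theta^*$, and let $\operatorname{sgn}(\theta_j-c_j)=\operatorname{sgn}(\theta_j^*-c_j)$ for $j\le r$. Then $\delta_{\langle c,\theta\rangle}=c$. Consequently,*

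$$R(\theta,\delta_B)\ge L(\theta,c)\quad\text{for every box }B\supset\langle c,\theta\rangle.$$

**Proof.** It suffices to change one coordinate at a time. Say $\theta_1^*>c_1$, and let $\theta(t)$ be $\theta^*$ with its first coordinate replaced by $t$. By (P3), the values $t>c_1$ with $\delta_{\langle c,\theta(t)\rangle}=c$ form a nonempty interval with left endpoint $c_1$. Suppose that its supremum $t^*$ belongs to $\Theta_1$.

By continuity, there are $c_1<t_1<t^*<t_2$ with $L_1(\theta(t_1),t_2)<L_1(\theta(t_1),c_1)$. Put $B=\langle c,\theta(t_2)\rangle$. The strict convexity of each $L_j$ gives

$$L(\theta(t_1),d)<L(\theta(t_1),c)\quad\text{for all }d\in A_B\setminus\{c\}.$$

But (1.1), applied to $\langle c,\theta(t_1)\rangle\subset B$, gives $R(\theta(t_1),\delta_B)\ge L(\theta(t_1),c)$. Since $\delta_B$ takes values in $A_B$, it equals $c$. This contradicts $t_2>t^*$, so $\delta_{\langle c,\theta(t)\rangle}=c$ for every $t>c_1$ in $\Theta_1$. The last assertion follows from (1.1). ∎

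The main step concerns small boxes. When a face of a box moves inward, admissibility and monotonicity allow the estimator to change only slowly, unless its prior is concentrated on that face. The estimator must nevertheless end up on whichever of two opposite faces is held fixed.

**Lemma 3.3.** *Every point of $\Theta$ has a neighborhood in which $\delta_B$ is a constant for every box $B$. This constant depends continuously on the endpoints of $B$.*

**Proof.** Take a box $Q$ that contains the point in its interior and lies in a neighborhood as in (A1). Let $\|\cdot\|$ be the norm of $L^2(q)$. For estimators $\delta$ and $\gamma$ with values in $A_Q$, put

$$G(\theta)=R(\theta,\delta)-R(\theta,\gamma),\qquad N=\|\delta-\gamma\|.$$

Then $G(\theta)$ is the inner product in $L^2(q)$ of $\delta-\gamma$ with

$$\frac{f_\theta}{q}\int_0^1\nabla_dL\big(\theta,\gamma+u(\delta-\gamma)\big)\,du.$$

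By (A1) and (A2), this is a continuously differentiable function of $\theta$. Its derivative is bounded and uniformly continuous on $Q$, uniformly in $\delta$ and $\gamma$. Hence there are a constant $K$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $\theta,\theta'\in Q$ and $j\le p$,

$$|\partial_jG(\theta)|\le KN,\qquad|\partial_jG(\theta)-\partial_jG(\theta')|\le\omega(|\theta-\theta'|)N.\tag{3.3}$$

Since $m_\pi\ge q$, the right side of (3.2) is at least $\kappa\|\gamma-\delta_\pi\|^2$. Keeping these constants, shrink $Q$ about the point until its diameter $\ell$ satisfies

$$2\omega(\ell)<\kappa\|1\|.\tag{3.4}$$

*Step 1: moving one face.* Let $B\subset Q$ have first side $[s,t]$. Let $B'$ be the same box with first side $[s,t-h]$, where $0<h\le t-s$. Take $\delta=\delta_B=\delta_\pi$ and $\gamma=\delta_{B'}$. Then $G\ge0$ on $B'$ by (1.1), while $\int G\,d\pi\le-\kappa N^2$ by (3.2). Therefore

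$$\kappa N^2+\int_{B'}G\,d\pi\le-\int_{B\setminus B'}G\,d\pi\le h\sup_B\max(-\partial_1G,0)\le hKN.\tag{3.5}$$

In particular,

$$N\le Kh/\kappa,\qquad\int_{B'}G\,d\pi\le K^2h^2/\kappa.\tag{3.6}$$

The same argument applies to every face. Thus $\delta_B$ is Lipschitz in the endpoints of $B$.

Suppose now that $\pi$ is not concentrated on the face $\theta_1=t$. Then $w=\pi(\theta_1\le t')>0$ for some $t'<t$. For $h<(t-t')/2$, (3.6) gives a point of $B'$ with $\theta_1\le t'$ at which $G\le K^2h^2/(\kappa w)$. Increase the first coordinate of this point to $t-h$, where $G\ge0$. By the mean value theorem, $\partial_1G\ge-O(h^2)$ somewhere in $B$. By (3.3),

$$-\partial_1G\le O(h^2)+\omega(\ell)N\quad\text{throughout }B.$$

Substitution in (3.5) gives $\kappa N^2\le O(h^3)+h\omega(\ell)N$, and hence

$$\limsup_{h\downarrow0}N/h\le\omega(\ell)/\kappa.\tag{3.7}$$

The corresponding statement holds for the face $\theta_1=s$.

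*Step 2: constants occur densely.* We show that $\delta_B$ is constant for $B\subset Q$, by induction on the number of nondegenerate sides among $I_1,\dots,I_r$. If there are none, $A_B$ is a point. Otherwise, say $I_1=[a,b]$ with $a<b$.

Write $\delta[s,t]$ for the estimator assigned to $B$ with its first side replaced by $[s,t]\subset[a,b]$. By the induction hypothesis, $\delta[t,t]$ is a constant $e(t)$. Its first coordinate is $t$, and $e$ is continuous by Step 1.

We claim that every nondegenerate $[s,t]\subset[a,b]$ contains a nondegenerate $[s',t']$ such that $\delta[s',t']$ equals $e(s')$ or $e(t')$. Suppose not. By (P2), the prior for $\delta[s,u]$ is then not concentrated on the face $\theta_1=u$ for any $u\in(s,t]$. The Lipschitz function $u\mapsto\|\delta[s,u]-e(s)\|$ vanishes at $s$. By (3.7), its derivative is at most $\omega(\ell)/\kappa$ almost everywhere. Thus

$$\|\delta[s,t]-e(s)\|\le(t-s)\,\omega(\ell)/\kappa.$$

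Moving the other face gives the same bound for $\|\delta[s,t]-e(t)\|$. Since $\|e(t)-e(s)\|\ge(t-s)\|1\|$, this contradicts (3.4), and the claim is proved.

*Step 3: comparison with a constant.* Define

$$F_+=\{s\in[a,b]:R(\theta,\delta_B)\ge L(\theta,e(s))\text{ for all }\theta\in B\text{ with }\theta_1>s\},$$

and define $F_-$ in the same way with $\theta_1<s$. Both sets are closed, and $b\in F_+$ and $a\in F_-$.

If $s<t$ and $\delta[s,t]=e(s)$, then $s\in F_+$. Indeed, take $\theta\in B$ with $\theta_1>s$, and let $\theta^*$ be $\theta$ with its first coordinate replaced by $t$. By (P3), $\delta_{\langle e(s),\theta^*\rangle}=e(s)$, so Lemma 3.2 applies. Similarly, $\delta[s,t]=e(t)$ implies that $t\in F_-$.

By Step 2, $F_+\cup F_-$ is dense in $[a,b]$, and so it equals $[a,b]$. Connectedness gives a point $s\in F_+\cap F_-$. Then $R(\theta,\delta_B)\ge L(\theta,e(s))$ for $\theta\in B$ with $\theta_1\ne s$, and by continuity for all $\theta\in B$. By (P1), $\delta_B=e(s)$. This completes the induction. ∎

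**Proof of Theorem 3.1.** Write a given box as $B=A_B\times H$, where $H$ is the range of the nuisance coordinates and is omitted if $r=p$. By compactness, there is $\varepsilon>0$ such that every box in $B$ with sides at most $2\varepsilon$ lies in the interior of a neighborhood from Lemma 3.3. For $z\in A_B$, put

$$D(z)=A_B\cap\prod_{j=1}^r[z_j-\varepsilon,z_j+\varepsilon].$$

Fix $\xi\in H$. The map sending $z$ to the constant $\delta_{D(z)\times\{\xi\}}$ is continuous from $A_B$ into itself. By Brouwer's theorem it has a fixed point $c$, that is,

$$\delta_{D(c)\times\{\xi\}}=c.\tag{3.8}$$

If $\xi'\in H$ is within $\varepsilon$ of $\xi$, the smallest box containing $D(c)\times\{\xi,\xi'\}$ has a constant estimator. By (P3), both slices have that same estimator. Thus (3.8) holds for $\xi'$ and, after finitely many such steps, for every $\xi\in H$.

Given $\theta\in B$, let $\theta^*$ have the same nuisance coordinates as $\theta$, and let $\theta_j^*=c_j+\lambda(\theta_j-c_j)$ for $j\le r$, with $\lambda>0$ small. By (3.8) and (P3), $\delta_{\langle c,\theta^*\rangle}=c$. Lemma 3.2 gives $R(\theta,\delta_B)\ge L(\theta,c)$. This holds for all $\theta\in B$, so $\delta_B=c$ by (P1).

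Now let $p=1$, and write $c_I$ for the constant $\delta_I$. Let $J\subset I$ be compact intervals. If $c_I\in J$, then $c_J=c_I$ by (P3). If $c_I>\max J$, then $c_J=\max J$. For otherwise (P3) and Lemma 3.2 would give $\delta_{[c_J,c_I]}=c_J$, whereas (P3) applied to $I$ gives $\delta_{[c_J,c_I]}=c_I$. The case $c_I<\min J$ is symmetric. Hence $c_J$ is the point of $J$ nearest to $c_I$. Take intervals $I_n$ increasing to $\Theta$, and let $c$ be a limit point of $c_{I_n}$ in $[-\infty,\infty]$. This yields (3.1).

Conversely, each estimator in (3.1) is Bayes against a point mass, so it is admissible. Shrinking an interval that contains $\theta$ moves the estimate toward $\theta$ without passing it, so (1.1) holds. ∎

### 3.3. Nested restrictions and the size of the reversal

No difficulty arises when only nested boxes have to be compared.

**Proposition 3.1.** *Assume (A1) and (A2). Let $\mathcal B$ be a collection of boxes totally ordered by inclusion, and let $\delta_0$ be any estimator. There is an admissible monotone rule on $\mathcal B$ such that $R(\theta,\delta_B)\le R(\theta,\delta_0)$ for all $\theta\in B\in\mathcal B$.*

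**Proof.** By Lemma 3.1(b), an admissible rule is specified by one prior on each $B$. The product of these spaces of priors is compact. By Lemma 3.1(c), each required inequality defines a closed subset of it. Finitely many of the inequalities involve a finite chain $B_1\supset\cdots\supset B_l$. They are met by choosing $\delta_{B_1}$ admissible and at least as good as $\delta_0$ on $B_1$, then $\delta_{B_2}$ admissible and at least as good as $\delta_{B_1}$ on $B_2$, and so on. The result follows from compactness. ∎

For example, a lower bound on a location or scale parameter can be raised monotonically and admissibly under a fixed finite upper bound, with no loss against the best equivariant estimator. By Theorem 3.1, this cannot be arranged for all pairs of bounds at once unless the data are ignored.

The failure also occurs on a fixed finite list of restrictions, and by a fixed amount.

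**Corollary 3.1.** *Assume (A1) and (A2). Let $Q$ be a solid box, and let $\delta_0$ be an estimator such that no constant is at least as good as $\delta_0$ on $Q$. There are $\eta>0$ and a finite collection $\mathcal F$ of solid boxes, including $Q$, with the following property. For every admissible rule on $\mathcal F$ whose member $\delta_Q$ is at least as good as $\delta_0$ on $Q$, there are $B'\subset B$ in $\mathcal F$ and $\theta\in B'$ such that*

$$R(\theta,\delta_{B'})>R(\theta,\delta_B)+\eta.$$

**Proof.** Work in the compact product of the spaces of priors on all solid boxes. Consider the closed condition that $\delta_Q$ be at least as good as $\delta_0$ on $Q$. Consider also the closed conditions that $R(\theta,\delta_{B'})\le R(\theta,\delta_B)+\eta$ for all $\theta\in B'$, indexed by pairs $B'\subset B$ and by $\eta>0$. By Theorem 3.1, these conditions have no common solution. Hence finitely many of them have none. Let $\mathcal F$ consist of $Q$ and the boxes involved, and let $\eta$ be the smallest tolerance involved. ∎

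**Example 3.1.** Let $X\sim\mathcal N(\mu,1)$ with squared error loss, and take $Q=[-2,2]$ and $\delta_0=X$. Every constant has risk at least $4$ somewhere on $Q$, so Corollary 3.1 applies.

For a sample of size $n$ with known variance $\sigma^2$, the admissible estimators on an interval are Bayes and therefore depend only on $\bar X$. Rescaling gives the following conclusion, with $\eta>0$ an absolute constant. For any $n$, assign to each compact interval an admissible estimator that is at least as good as $\bar X$ on that interval. Then, for some pair of nested intervals and some $\mu$ lying in both, the sharper restriction has a risk larger by more than $\eta\sigma^2/n$. This is a fixed fraction of the risk of $\bar X$. ∎
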